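# Outliers can hide a dynamic factor from statistical queries and low degree polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract:** For independent Gaussian observations, a small fixed fraction of arbitrary outliers can be tolerated in polynomial time, whatever the dimension. We show that this fails for dynamic factor models in two standard restricted models of computation. We consider Gaussian factors in Gaussian white noise, and outliers that may depend on the clean data. If the factors are spread thinly over many lags, rare outliers inside the loading space can make all moments up to a prescribed order exactly equal to those of white noise. Consequently, in dimension $N$, outliers on a vanishing fraction of the dates can hide a factor with diverging dynamic eigenvalue. It escapes polynomially many statistical queries of polynomial accuracy on windows of length $N^{1/4}$, and all polynomials of degree $N^{1/3}$ in a sample of polynomial size. Yet exhaustive search detects the same factor from $N^{1.02}$ observations, even if 49% of them are outliers. For one sufficiently strong factor with orthogonal loadings of equal length, the order of the masking is shown to be nearly optimal.

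## 1. Introduction

A dynamic factor model explains a large set of time series by a few common shocks and their lags [10]. Pooling across lags matters: a shock may be negligible in the contemporaneous covariance matrix and still dominate the spectral density. Such components are studied in [12].

Outliers in multivariate time series were sought along projections of extreme kurtosis in [11]. Baragona and Battaglia [1] brought the factor structure into the problem. They split an outlier into a part orthogonal to the loadings, which a projection reveals, and a part inside the loading space, which acts as a change in the past shocks. For outliers inside the loading space they suggest estimating the factors first, and they warn that outliers disturb that estimation. Their computation of the bias that one outlier induces on autocovariances and spectra leaves the choice of method open. The underlying question is whether a feasible method can break this circle when outliers are numerous.

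For independent observations the answer is positive. Polynomial time robust estimators were found in [7, 16]. In particular, [7] estimates a Gaussian covariance matrix with relative Frobenius error $O(\alpha\log(1/\alpha))$ when a fraction $\alpha$ of the data is arbitrary. For a model with $s$ lags one may apply such methods to blocks of dates, but this requires $\alpha$ of order $1/s$. This propagation of outliers is a classical difficulty [17, chap. 8]. More recent work treats univariate autoregressions [2], first order vector autoregressions [20], and factor models with heavy tails and anomalies [5]. We know of no result that decides whether a fraction of outliers independent of both dimension and order can be tolerated efficiently.

We give a negative answer for statistical query procedures [9, 14] and for low degree polynomials [15]. The outliers responsible lie entirely in the loading space. The obstacle is computational, because exhaustive search detects a single strong enough factor under any fraction of outliers below one half. Our lower bounds require factors spread over many lags and outliers that depend on the clean series. We do not prove hardness for all polynomial time algorithms.

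The passage from moment matching in a hidden subspace to computational lower bounds is due to [8]. Cancelling a mean by a rare opposite shift is a standard device in robust mean testing [4, 8]. Adjusting cumulants by polynomials of Gaussian variables goes back to [6], and our bound on tensor contractions follows an idea in [18]. The new step is to show that, once the autocovariances have been cancelled, the remaining cumulants can be removed exactly by altering few dates, with bounds free of the dimension.

Section 2 defines the model. Section 3 contains the masking theorem and its converse. The computational lower bounds are given in Section 4. Section 5 presents the exhaustive test and the resulting gap, and Section 6 draws conclusions. All proofs are in Appendix A.

## 2. The dynamic factor model with data-dependent outliers

The observed $N$-component series is

$$y_t=x_t+\omega_t\Delta_t,\qquad x_t=\chi_t+\eta_t,\qquad \chi_t=\sum_{u=1}^s\psi_u\varepsilon_{t-u},\qquad t=1,\dots,T,\tag{2.1}$$

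where the $\psi_u$ are $N\times K$ matrices. We assume the following.

1. The shocks $\varepsilon_t$ are independent $\mathcal N(0,I_K)$ vectors.
2. The $\eta_t$ are independent $\mathcal N(0,I_N)$ vectors, independent of the shocks.
3. The indicators $\Delta_t\in\{0,1\}$ and sizes $\omega_t\in\mathbb R^N$ may depend on all shocks, all noise terms and further randomness.

This is model (3.2) of [1] with unit noise variance, except that the outliers there are deterministic and share one size. Let $V_\psi$ be the span of the columns of all the $\psi_u$, and let $n$ be its dimension. By *white noise* we always mean independent $\mathcal N(0,I_N)$ vectors.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. With $\Gamma(h)=\mathbb E\chi_t\chi_{t+h}'$, the static and dynamic sizes of the common component are

$$\delta=\|\Gamma(0)\|_F,\qquad D=\max\Big\{1,\ \sum_h\|\Gamma(h)\|,\ \Big(\sum_h\|\Gamma(h)\|_F^2\Big)^{1/2}\Big\}.$$

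Our main example is the *orthogonal model* of strength $\beta\ge1$. Here $K=1$, and $\psi_1,\dots,\psi_s$ are orthogonal with $\|\psi_u\|^2=\beta/s$. At every frequency, the nonzero eigenvalue of the spectral density of $\chi_t$ is $\beta$ times the noise level. For $|h|<s$ we have $\|\Gamma(h)\|=\beta/s$ and $\|\Gamma(h)\|_F^2=(s-|h|)\beta^2/s^2$. Hence

$$n=s,\qquad \delta=\beta/\sqrt s,\qquad \sum_h\|\Gamma(h)\|_F^2=\beta^2,\qquad D\le2\beta.\tag{2.2}$$

The same $n$ and $\delta$, with $D=\beta$, arise for $K=s$ and $\psi_u=(\sqrt\beta/s)V$, where $V'V=I_s$. This is a model with independent factors and static loadings, so Theorems 3.1 and 4.1 also apply to model (2.1) of [1].

## 3. Masking by outliers within the common component

We say that the outliers *mask the factors to order $k$* if all joint moments of $(y_1,\dots,y_T)$ of order at most $k$ equal those of white noise.

**Theorem 3.1.** *Let $k\ge2$ and $0<\alpha\le1/2$, and suppose that*

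$$\delta\le\Big(\frac{\alpha}{kD}\Big)^{15k}.\tag{3.1}$$

*Then for every $T$ there are outliers with $\omega_t\in V_\psi$ and $\mathbb E\sum_t\Delta_t\le\alpha T$ that mask the factors to order $k$. In the orthogonal model, (3.1) holds whenever $s\ge(2k\beta/\alpha)^{31k}$.*

The proof is in Appendix A.3. Already for $k=4$, the autocovariances, the expected periodogram and the kurtosis of every fixed projection are those of white noise.

The construction has two stages. First we replace $\chi_t$ by $w_t\chi_t$, where the $w_t$ are independent of each other and of the clean series, and

$$\mathbb P(w_t=1)=1-a,\qquad \mathbb P(w_t=1-1/a)=a.\tag{3.2}$$

This puts an outlier $-\chi_t/a$ at a fraction $a$ of the dates. Since $\mathbb Ew_t=0$, all lagged covariances vanish. The second stage changes the noise so as to cancel the remaining cumulants.

Both stages are controlled by one norm. A *flattening* of a tensor $F$ of order $j\ge2$ is a matrix obtained by dividing its indices into two nonempty groups, called inputs and outputs. Let $\|F\|_{\rm op}$ be the largest operator norm of a flattening. For a stretch of $L$ dates put

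$$|F|=\max\{\|F\|_{\rm op},\ \|F\|_F/\sqrt L\}.$$

**Lemma 1.** *Let $0<a\le1/2$ and $2\le j\le k$. The $j$-th cumulant tensor $C_j$ of $(w_1\chi_1,\dots,w_L\chi_L)$ satisfies $|C_j|\le k^{3k}a^{-k}D^{k/2}\delta$.*

**Lemma 2.** *Let $g$ be a standard Gaussian vector of any dimension. Let $\kappa_2,\dots,\kappa_k$ be symmetric tensors of orders $2,\dots,k$ with $|\kappa_j|\le r\le k^{-6k}/2$. Then there is a polynomial map $f$ of degree less than $k$ such that $g+f(g)$ has mean zero, covariance $I+\kappa_2$ and higher cumulants $\kappa_3,\dots,\kappa_k$. Moreover $\mathbb E\|f(g)\|^2\le k!\,Lr^2$.*

The proofs are in Appendices A.1 and A.2. The next theorem shows that many lags are necessary.

**Theorem 3.2.** *There is an absolute constant $\beta_1$ with the following property. Consider the orthogonal model with $\beta\ge\beta_1$ and $T\ge s$, and let $0<\alpha\le1/32$. If outliers of any kind with $\mathbb E\sum_t\Delta_t\le\alpha T$ mask the factor to order $k\ge2$, then $2s\ge(\beta/\alpha)^{k/6}$.*

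The proof is in Appendix A.4. Under these hypotheses, the two theorems determine the largest order of masking, up to absolute constant factors, as

$$\frac{\log s}{\log(\beta/\alpha)},$$

provided that $\beta/\alpha\ge\log s$ and the displayed ratio exceeds an absolute constant.

## 4. Statistical queries and low degree polynomials

A *statistical query* with window $H$ and tolerance $\tau$ is a measurable function $\phi(y_t,\dots,y_{t+H-1})$ with values in $[-1,1]$. Any number within $\tau$ of its long-run average over $t$ is a valid answer. A procedure chooses its queries adaptively, may compute without restriction, and must work for all valid answers. This describes methods whose guarantees rest on the accuracy of bounded sample averages, such as iterated reweighting or gradient steps for an M-estimator. Sample averages over polynomially many dates have polynomial accuracy.

In the second model, one looks for a polynomial in the whole sample whose mean under the alternative differs from its null mean by at least a fixed multiple of its null standard deviation.

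The loadings have to be unknown for either problem to be hard. Fix $n\times K$ matrices $\psi_1^0,\dots,\psi_s^0$ whose columns span $\mathbb R^n$. Put $\psi_u=V\psi_u^0$, where $V$ is an $N\times n$ matrix with $V'V=I_n$. The sizes $\delta$ and $D$ do not depend on $V$. Below, $V$ is uniformly distributed, and $\mathbb E_0$ and $\operatorname{var}_0$ refer to white noise.

**Theorem 4.1.** *Let $k\ge4$, $0<\alpha\le1/2$ and $L=\lceil4s/\alpha\rceil$. Assume that (3.1) holds, that $knL\le N^{1/40}$, and that $N$ exceeds an absolute constant. Then for each $V$ there is a series (2.1) with outliers in $V_\psi$, made of independent identically distributed blocks of length $L$, whose law $Q_V$ has the following properties.*

*(i) If $L$ divides $T$, then $\sum_{t\le T}\Delta_t\le\alpha T$ with probability at least $1-\exp\{-\alpha^2T/(8L)\}$.*

*(ii) Fix a query with window at most $N^{1/4}$. With probability at least $1-\exp(-N^{1/3})$ over $V$, its long-run averages under $Q_V$ and under white noise differ by at most $N^{-k/40}$.*

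*(iii) If $L$ divides $T$ and $T\le N^{k/16}$, every polynomial $p(y_1,\dots,y_T)$ of degree at most $N^{1/3}$ satisfies*

$$|\mathbb E_V\mathbb E_{Q_V}p-\mathbb E_0p|\le N^{-k/40}(\operatorname{var}_0p)^{1/2}.$$

The proof is in Appendix A.5. To apply (ii), consider a procedure that makes $q$ such queries with tolerance at least $N^{-k/40}$. Answer each query with its white noise value. With probability at least $1-q\exp(-N^{1/3})$, all these answers are also valid for $Q_V$. The procedure then gives the same output in the two situations.

## 5. Factor detection by exhaustive search

The masked data still contain enough information to detect the factor. Let $\mathcal C$ be the set of candidate common components $c_t=\sum_{u=1}^s\varphi_ue_{t-u}$, $t=1,\dots,T$, where $\varphi_u\in\mathbb R^N$, the $e_j$ are real, and

$$\sum_u\|\varphi_u\|^2\le1,\qquad\sum_{j=1-s}^{T-1}e_j^2\le4T,\qquad\sum_t\|c_t\|^2\le4T.$$

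Given $\alpha<1/2$, put $\zeta=1/2-\alpha$ and $\nu=22/\zeta$. The *majority test* declares a factor if some $c\in\mathcal C$ satisfies $c_t'y_t>\nu$ at more than half of the dates.

**Theorem 5.1.** *For every $\alpha<1/2$ there are constants $\beta_0$ and $C$, depending only on $\alpha$, with the following property. Let $T\ge Ns\log(3Ns)$. Suppose either that $\chi_t\equiv0$, or that $K=1$ and $\sum_u\|\psi_u\|^2\ge\beta_0$. Then, with probability at least $1-Cs/T$ over the clean series, the majority test is correct for every choice of at most $\alpha T$ outliers.*

The proof is in Appendix A.6. The loadings need not be orthogonal here. Combining the two sides gives our main conclusion.

**Theorem 5.2.** *Let $N\to\infty$, and consider the orthogonal model with*

$$s=\lfloor N^{1/100}\rfloor,\qquad\beta=\log N,\qquad\alpha=\frac1{\log N},\qquad k=\Big\lfloor\frac{\log N}{10^4\log\log N}\Big\rfloor .$$

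*Theorem 4.1 applies for large $N$. Let $T$ be a multiple of $L$ with $N^{1.02}\le T\le N^{k/16}$.*

*(i) Under $Q_V$, the fraction of outliers is at most $1/\log N$ with probability tending to one.*

*(ii) No procedure using polynomially many statistical queries, with inverse polynomial tolerance and window at most $N^{1/4}$, distinguishes the laws $Q_V$ from white noise.*

*(iii) The mean of every polynomial of degree at most $N^{1/3}$, averaged over $V$, differs from its white noise mean by $o(1)$ white noise standard deviations.*

*(iv) The majority test for the fraction $0.49$ distinguishes this factor model from white noise with error probability tending to zero, under arbitrary outliers at up to 49% of the dates.*

The proof is in Appendix A.7. By (2.2), a procedure as in (ii) cannot estimate the autocovariances with error below $\frac12\log N$ in the norm $(\sum_h\|\cdot\|_F^2)^{1/2}$ in both situations. Its error thus diverges while the fraction of outliers vanishes.

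## 6. Conclusions

Outliers inside the loading space can cancel the autocovariances of a dynamic factor and, up to a high order, the other cumulants that would expose them. For detecting a single factor of diverging strength, uniformly in the dimension and the order, exhaustive search tolerates any fraction of outliers below one half. The two classes of procedures studied here tolerate no fixed positive fraction.

The constants are large, so these conclusions are asymptotic. They do not concern strong factors with few lags, or outliers independent of the clean series. Whether the lower bound extends to all polynomial time algorithms under a standard hardness assumption remains open.

## Appendix A: Proofs

We use three standard facts.

* **Products** [3, Theorem 2.3.2]. The joint cumulant of several products of random variables is a sum over those partitions of all the factors that connect the products. Each partition contributes the product of the cumulants of its blocks.
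* **Diagrams** [19, chap. 7]. The joint cumulant of Wick products of Gaussian variables is a sum over the connected pairings of their factors with no pair inside one product. Each pairing contributes the product of its covariances.
* **Hypercontractivity** [13, chap. 5]. A vector-valued polynomial $f$ of degree $j$ in Gaussian variables satisfies $(\mathbb E\|f\|^q)^{1/q}\le q^{j/2}(\mathbb E\|f\|^2)^{1/2}$ for $q\ge2$.

### A.1. Proof of Lemma 1

*Proof.* We can write $\Gamma(h)=\Gamma(0)^{1/2}R\,\Gamma(0)^{1/2}$ with $\|R\|\le1$. Hölder's inequality for Schatten norms then gives $\|\Gamma(h)\|\le\|\Gamma(h)\|_F\le\delta$.

Apply the product formula. In a nonzero term the $\chi$ factors are paired, so $j$ is even. The $w$ factors form blocks of size at least two, each with a common date. There are at most $k^{k/2}k^k$ terms. A cumulant of $w_t$ of order $b$ is at most $(b/a)^b$ in absolute value, so the $w$ blocks contribute at most $(k/a)^k$.

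Regard the $w$ blocks as vertices and the $\chi$ pairs as edges. We obtain a connected multigraph with $j/2$ edges and all degrees at least two. Each vertex $v$ carries a date $t_v$, each edge $uv$ carries the matrix $\Gamma(t_v-t_u)$, and the tensor indices correspond to the half-edges. It suffices to show that this tensor $G$ satisfies

$$|G|\le\delta D^{j/2-1}.$$

The graph contains a cycle, possibly a loop or a double edge. Fix an edge $e_0$ on it. Removing $e_0$ leaves the graph connected.

We have $\|G\|_F^2=\sum_{(t_v)}\prod_{uv}\|\Gamma(t_v-t_u)\|_F^2$. Bound the factor of $e_0$ by $\delta^2$. Sum the dates along a spanning tree that avoids $e_0$, and bound each remaining factor by $D^2$. This gives $\|G\|_F^2\le L\delta^2D^{j-2}$.

Now fix a flattening, so that each half-edge is an input or an output. Edges are then of type $ii$, $oo$ or $io$. Let $U$ be the set of vertices with an input and $W$ the set with an output. Both are nonempty. For fixed dates, the corresponding block of the flattening has norm $\prod_e a_e$. Here $a_e$ is the Frobenius norm of the matrix on $e$ for types $ii$ and $oo$, and its operator norm for type $io$.

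Evaluate the flattening at two unit vectors. Let $X(t_U)$ and $Y(t_W)$ be the norms of their slices at the given dates, so that $\sum X^2\le1$ and $\sum Y^2\le1$. With $e_0$ omitted from all products, the absolute value of the result is at most

$$\delta\sum_{(t_v)}X(t_U)Y(t_W)\prod_ea_e\le\delta\Big(\sum_{(t_v)}X(t_U)^2\prod_{oo}a_e^2\prod_{io}a_e\Big)^{1/2}\Big(\sum_{(t_v)}Y(t_W)^2\prod_{ii}a_e^2\prod_{io}a_e\Big)^{1/2}.$$

A shortest path from a vertex to $U$ uses no edge of type $ii$. In the first sum we may therefore sum out the dates outside $U$ along a forest rooted in $U$. Each $oo$ edge costs at most $D^2$ and each $io$ edge at most $D$, whether or not it belongs to the forest. The second sum is treated in the same way. Altogether each edge other than $e_0$ contributes at most $D$, as required. □

### A.2. Proof of Lemma 2

*Proof.* For symmetric tensors $F_2,\dots,F_k$ put

$$f_i(g)=\sum_{j=2}^k\sum_{i_2,\dots,i_j}F_j(i,i_2,\dots,i_j)\,{:}g_{i_2}\cdots g_{i_j}{:}\,,$$

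where the colons denote the Wick product. Then $\mathbb Ef=0$ and $\mathbb E\|f\|^2=\sum_j(j-1)!\,\|F_j\|_F^2$.

Expand the $j$-th cumulant of $g+f(g)$ by multilinearity and the diagram formula. Terms with no $F$ give $I$ when $j=2$ and zero otherwise. In a connected diagram with exactly one $F$, the other $j-1$ arguments are all paired with it. These terms sum to $j!F_j$. The cumulant is therefore

$$I\,1_{\{j=2\}}+j!F_j+R_j(F),$$

where the symmetric tensor $R_j(F)$ collects the diagrams with $p\ge2$ tensors.

There are at most $k^{2p}$ choices for the positions and orders of these tensors. The number of Gaussian factors is at most $\min\{k^2,(p+1)k\}$, so there are at most $k^{(p+1)k}$ pairings. The number of diagrams with $p$ tensors is thus at most $M^p$, where $M=k^{3k}$.

Each diagram is a connected network $G$ of $p$ tensors contracted along edges. It has no loops, and every tensor has at least one free index. We claim that $|G|\le r^p$ if all $|F_j|\le r$.

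For the Frobenius norm, order the tensors so that each one after the first has an earlier neighbor. Regard the first as a vector. Every later tensor acts as a flattening, from the indices shared with earlier tensors to its other indices. Both groups are nonempty. Hence $\|G\|_F\le\sqrt L\,r^p$.

For the operator norm, fix a flattening of $G$. Divide the tensors into classes $\mathcal I$, $\mathcal O$ and $\mathcal B$, according as their free indices are all inputs, all outputs, or of both kinds. List first $\mathcal I$, by decreasing graph distance from $\mathcal B\cup\mathcal O$. Then list $\mathcal B$, and finally $\mathcal O$, by increasing distance from $\mathcal I\cup\mathcal B$. Every tensor now has an input or an earlier neighbor, and also an output or a later neighbor. The flattening of $G$ is therefore a composition of $p$ flattenings, each tensored with an identity. Its norm is at most $r^p$, which proves the claim.

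On the compact convex set where all $|F_j|\le r$ we obtain

$$|R_j(F)|\le\sum_{p\ge2}(Mr)^p\le2M^2r^2\le r .$$

The continuous map $F_j\mapsto(\kappa_j-R_j(F))/j!$ sends this set into itself. By Brouwer's theorem it has a fixed point. This gives the prescribed cumulants, and $\mathbb E\|f\|^2\le k!\,Lr^2$. □

### A.3. Proof of Theorem 3.1

*Proof.* The component of $x_t$ orthogonal to $V_\psi$ is standard Gaussian and independent of the rest, and we leave it unchanged. We work in orthonormal coordinates of $V_\psi$ on a stretch of $L=T$ dates.

Take $a=\alpha/8$ and $\kappa_j=-2^{j/2}C_j$. By Lemma 1 and (3.1),

$$|\kappa_j|\le k^{7k}\alpha^{-k}D^{k/2}\delta\le r,\qquad r=k^{-8k}\alpha^{14k}.\tag{A.1}$$

Let $f$ be given by Lemma 2. Let $g$ and $z$ be standard Gaussian vectors in $\mathbb R^{nL}$, independent of each other and of $(w,\varepsilon)$. Define the observed coordinates by

$$\xi_t=w_t\chi_t+\frac{g_t+f_t(g)+z_t}{\sqrt2}.\tag{A.2}$$

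Cumulants of independent vectors add. So $\xi$ has mean zero, identity covariance, and zero cumulants of orders $3,\dots,k$.

It remains to exhibit the clean series. Conditionally on $(g,w,\varepsilon)$, and independently over $t$, couple $f_t(g)+z_t$ maximally with a standard Gaussian vector $\tilde z_t$. The two differ with conditional probability at most $\|f_t(g)\|$. The vector $\tilde z$ is standard Gaussian and independent of $(g,w,\varepsilon)$. Thus $\eta=(g+\tilde z)/\sqrt2$ satisfies Assumption 2.

We have $\xi_t=\chi_t+\eta_t$ unless $w_t\ne1$ or the coupling fails at $t$. By the Cauchy–Schwarz inequality, the expected fraction of such dates is at most

$$a+\sqrt{k!}\,r\le\alpha/4.\tag{A.3}$$

The statement on the orthogonal model follows from (2.2). □

### A.4. Proof of Theorem 3.2

*Proof.* Let $m=\lceil s/2\rceil$. Some stretch $t_0+1,\dots,t_0+m$ has at most $2\alpha m$ outliers in expectation. With $v_u=\psi_u/\|\psi_u\|$, form the $m\times m$ matrix

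$$\Xi_{il}=v_{i+l-1}'y_{t_0+i}.$$

On a clean row, $\Xi_{il}=\sqrt{\beta/s}\,e_l+G_{il}$, where $e_l=\varepsilon_{t_0+1-l}$ and $G$ has independent standard Gaussian entries. Put $q=\min\{\lfloor k/2\rfloor,m\}$, and let $\mathbf 1$ be the vector of ones. We have $\mathbb E\|G\|\le2\sqrt m$. Masking and Gaussian concentration therefore give

$$\mathbb E\|\Xi'\mathbf 1\|^2=m^2,\qquad\mathbb E\|\Xi\|^{2q}\le\mathbb E\operatorname{tr}(GG')^q\le m(Cm)^q\tag{A.4}$$

for an absolute constant $C$.

Each of the following four events fails with probability at most $1/8$:

* at most $16\alpha m$ rows are outlying;
* $\|\Xi'\mathbf 1\|\le3m$;
* $\|G\|\le16\sqrt m$;
* $\|e\|\ge\sqrt m/8$.

When all four hold, at least $m/2$ rows are clean, and their sum has norm at least $m(\sqrt\beta/23-16)$. The sum of the outlying rows then has norm at least $m(\sqrt\beta/23-19)$, which exceeds $m\sqrt\beta/50$ if $\beta\ge10^6$. There are at most $16\alpha m$ such rows, so $\|\Xi\|^2\ge m\beta/(40000\alpha)$.

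Comparison with (A.4) gives $(c\beta/\alpha)^q\le2m$ for an absolute $c>0$. Choose $\beta_1\ge10^6$ so large that $c\beta/\alpha\ge(\beta/\alpha)^{1/2}\ge3$. Then $q=m$ is impossible. Hence $q=\lfloor k/2\rfloor\ge k/3$, and the result follows. □

### A.5. Proof of Theorem 4.1

*Proof.* Put $d=nL$ and $B=N^{1/40}$, so that $kd\le B$. All inequalities below hold once $N$ exceeds an absolute constant.

**Construction.** In each block, use (A.2) on the first $L-s$ dates. On the last $s$ dates put $w_t=0$ and $f_t=0$, so that only the noise is observed. Use independent auxiliary variables in different blocks. The retained common components of different blocks share no shocks, so the blocks are independent and identically distributed.

In the coordinates $V'y_t$, a block is $b+z/\sqrt2\in\mathbb R^d$, where $b=w\chi+(g+f(g))/\sqrt2$. Its moments up to order $k$ are standard Gaussian.

We have $|w_t|\le8/\alpha$, $\mathbb E\|\chi\|^2\le d\delta$ and $8\sqrt\delta/\alpha\le1$. By hypercontractivity and (A.1), each of $\|w\chi\|$, $\|g\|$ and $\|f(g)\|$ has $L^{40k}$ norm at most $\sqrt{40kd}$. So, for an independent standard Gaussian vector $g^*$,

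$$\big\{\mathbb E(\|b\|+\|g^*\|)^{40k}\big\}^{1/(40k)}\le B,\qquad\mathbb P(\|b\|>B^2)\le N^{-k}.\tag{A.5}$$

Replace $b$ by $\tilde b=b\,1\{\|b\|\le B^2\}$, and count the whole block as outlying if $\tilde b\neq b$. This defines $Q_V$.

By (A.3), the expected fraction of outliers in a block is at most $\alpha/4+s/L+N^{-k}$. This is at most $3\alpha/4$, because $\alpha/4\ge s/L\ge1/B$. Hoeffding's inequality gives (i).

**Hermite expansion.** Let $\ell$ be the density of $\tilde b+z/\sqrt2$ with respect to $\mathcal N(0,I_d)$. The relative density of $\mathcal N(\mu,I/2)$ is at most $2^{d/2}e^{\|\mu\|^2}$. Hence

$$\ell\le\exp(2N^{1/10}).\tag{A.6}$$

Let $H_j(x)=\mathbb E(x+\mathrm ig^*)^{\otimes j}$ be the Hermite tensor. The component of $\ell$ of degree $j$ is $\langle M_j,H_j\rangle/j!$, and its squared norm is $W_j=\|M_j\|_F^2/j!$, where

$$M_j=\mathbb EH_j(\tilde b+z/\sqrt2)=\mathbb E(\tilde b+\mathrm ig^*/\sqrt2)^{\otimes j}.$$

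For $1\le j\le k$ the same expression with $b$ in place of $\tilde b$ is zero. By (A.5) and the Cauchy–Schwarz inequality, $\|M_j\|_F\le2B^kN^{-k/2}$, so $W_j\le N^{-k/2}$. For $j>k$, the bound $j!\ge(j/e)^j$ gives

$$W_j\le\frac{(B^2+\sqrt{jd})^{2j}}{j!}\le(16B^4)^j\le N^{j/8}.$$

It follows that $\sum_{j\ge1}N^{-j/4}W_j\le\gamma$, where $\gamma=N^{-k/8}$.

Let $\ell_V$ be the likelihood ratio of $m$ blocks under $Q_V$ against white noise, and let $\ell_{V,j}$ be its component of degree $j$. The squared norms $W_j^{(m)}$ of these components have generating function $(\sum_jW_jx^j)^m$. Thus, if $m\gamma\le1$,

$$\sum_{j\ge1}N^{-j/4}W_j^{(m)}\le(1+\gamma)^m-1\le2m\gamma.\tag{A.7}$$

Let $\tilde V$ be an independent copy of $V$, and put $\theta=\|V'\tilde V\|\le1$. Under white noise, the arrays $(V'y_t)$ and $(\tilde V'y_t)$ have cross-covariance $I\otimes V'\tilde V$. Its $j$-th tensor power acts on the components of degree $j$, and different degrees are orthogonal. Therefore

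$$|\mathbb E_0\ell_{V,j}\ell_{\tilde V,j}|\le\theta^jW_j^{(m)}.\tag{A.8}$$

Each entry of $V'\tilde V$ exceeds $x$ in absolute value with probability at most $2e^{-Nx^2/2}$. Taking $x=N^{-1/4}/n$ and using a union bound gives

$$\mathbb P(\theta>N^{-1/4})\le\exp(-N^{2/5}).\tag{A.9}$$

**Statistical queries.** Averaging a query over the $L$ possible starting positions shows that its long-run average is the expectation of a function $\bar\phi$ of $m\le2N^{1/4}$ blocks, with $|\bar\phi|\le1$.

Put $\tau=N^{-k/40}$. Let $\mathcal V$ be the set of $V$ for which $\mathbb E_0\bar\phi(\ell_V-1)>\tau$, and let $\pi$ be its probability. By the Cauchy–Schwarz inequality and (A.6)–(A.9),

$$\pi^2\tau^2\le\mathbb E_{V,\tilde V}\big[1_{\mathcal V}(V)1_{\mathcal V}(\tilde V)\,\mathbb E_0(\ell_V-1)(\ell_{\tilde V}-1)\big]\le2m\gamma\pi^2+\exp(4N^{7/20}-N^{2/5}).$$

Since $k\ge4$, we have $2m\gamma\le\tau^2/2$. Since $k\le N^{1/40}$, it follows that $\pi\le\frac12\exp(-N^{1/3})$. The same argument for $-\bar\phi$ gives (ii).

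**Polynomials.** Take $m=T/L$, so that $m\gamma\le N^{-k/16}$. By (A.9), $\mathbb E\theta^j\le2N^{-j/4}$ for $j\le N^{1/3}$. Hence (A.7) and (A.8) give

$$\mathbb E_0\Big(\sum_{1\le j\le N^{1/3}}\mathbb E_V\ell_{V,j}\Big)^2\le4m\gamma\le N^{-k/20}.$$

The difference of means in (iii) is the inner product of this sum with $p-\mathbb E_0p$. The Cauchy–Schwarz inequality completes the proof. □

### A.6. Proof of Theorem 5.1

*Proof.* Suppose first that $\chi_t\equiv0$. Take a net of mesh $(Ns)^{-1/2}$ in the unit ball of the loadings $\varphi$, with at most $(3\sqrt{Ns})^{Ns}\le e^T$ points.

Fix a net point and a set $S$ of dates. As $e$ varies, the candidate series restricted to $S$ lie in a subspace of dimension at most $2T$. The projection of $\eta$ on it has norm above $4.5\sqrt T$ with probability at most $e^{-4.5T}$. By a union bound, outside an event of probability at most $2e^{-T/2}$, none of these projections exceeds $4.5\sqrt T$, and $\|\eta\|\le2\sqrt{NT}$.

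Replacing the loadings of $c\in\mathcal C$ by the nearest net point changes $c$ by at most $2\sqrt{T/N}$ in norm. The new series has norm at most $4\sqrt T$. For all $c$ and $S$ we obtain

$$\sum_{t\in S}c_t'\eta_t\le18T+4T=22T.$$

Thus $c_t'\eta_t>\nu$ at fewer than $\zeta T$ dates. After the outliers are added, $c_t'y_t>\nu$ at fewer than $T/2$ dates, and the test is correct.

Now let $K=1$ and $\beta=\sum_u\|\psi_u\|^2\ge\beta_0$, and take $c=\chi/\sqrt\beta$. The variables $\|c_t\|^2$ have mean one and variance at most two, and they are independent at distance $s$ or more. Chebyshev's inequality, applied to their sum and to $\sum_j\varepsilon_j^2$, shows that $c\in\mathcal C$ with probability $1-O(s/T)$.

A nonnegative Gaussian quadratic form $Q$ of mean one satisfies $\mathbb Ee^{-uQ}\le(1+2u)^{-1/2}$ for $u\ge0$. Hence $\mathbb P(Q\le x)\le\sqrt{3x}$. Since $c_t'x_t=\sqrt\beta\|c_t\|^2+c_t'\eta_t$ and $\mathbb E(c_t'\eta_t)^2=1$,

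$$\mathbb P(c_t'x_t\le\nu)\le(6\nu/\sqrt\beta)^{1/2}+\nu^{-2}\le\zeta/2$$

if $\beta_0$ is large enough. The number of such dates has variance at most $2sT$. It is therefore below $\zeta T$ except with probability at most $8s/(\zeta^2T)$. More than $(1-\zeta-\alpha)T=T/2$ clean dates then satisfy $c_t'y_t>\nu$, and the test is correct. □

### A.7. Proof of Theorem 5.2

*Proof.* For large $N$ we have $k\ge4$ and $2k\beta/\alpha\le(\log N)^3$. Hence

$$(2k\beta/\alpha)^{31k}\le N^{0.0093}\le s,$$

and (3.1) holds. Also $knL=O(N^{1/50}\log^2N)$, which is eventually below $N^{1/40}$. So Theorem 4.1 applies. It gives (i) because $\alpha^2T/L\to\infty$, and it gives (ii) and (iii) because $k\to\infty$. Finally, $\beta\to\infty$, $s/T\to0$, and $T\ge Ns\log(3Ns)$ for large $N$. Theorem 5.1 gives (iv). □

## References

[1] Baragona, R. and Battaglia, F. (2007). Outliers in dynamic factor models. *Electron. J. Stat.* **1**, 392–432.

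[2] Bhatia, K., Jain, P., Kamalaruban, P. and Kar, P. (2016). Efficient and consistent robust time series analysis. arXiv:1607.00146.

[3] Brillinger, D. R. (1981). *Time Series: Data Analysis and Theory*. Holden-Day.

[4] Canonne, C., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *Proc. FOCS*.

[5] Cen, Z., Yan, H. and Cho, H. (2026). Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.

[6] Cornish, E. A. and Fisher, R. A. (1938). Moments and cumulants in the specification of distributions. *Rev. Inst. Int. Statist.* **5**, 307–320.

[7] Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. *SIAM J. Comput.* **48**, 742–864.

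[8] Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS*.

[9] Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* **64**, article 8.

[10] Forni, M., Hallin, M., Lippi, M. and Reichlin, L. (2000). The generalized dynamic-factor model: identification and estimation. *Rev. Econ. Stat.* **82**, 540–554.

[11] Galeano, P., Peña, D. and Tsay, R. S. (2006). Outlier detection in multivariate time series by projection pursuit. *J. Amer. Statist. Assoc.* **101**, 654–669.

[12] Gersing, P., Barigozzi, M., Rust, C. and Deistler, M. (2023). The canonical decomposition of factor models: weak factors are everywhere. arXiv:2307.10067.

[13] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

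[14] Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* **45**, 983–1006.

[15] Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[16] Lai, K. A., Rao, A. B. and Vempala, S. (2016). Agnostic estimation of mean and covariance. *Proc. FOCS*.

[17] Maronna, R. A., Martin, R. D. and Yohai, V. J. (2006). *Robust Statistics: Theory and Methods*. Wiley.

[18] Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* **262**, 2272–2288.

[19] Peccati, G. and Taqqu, M. S. (2011). *Wiener Chaos: Moments, Cumulants and Diagrams*. Springer.

[20] Ruwanpathirana, A. K. and Tyagi, H. (2026). RobustLDS: learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906.
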